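# NONTRANSITIVE BAYES POLICIES FOR THE FINITE-HORIZON TWO-ARMED-BANDIT PROBLEM WITH AN INDIFFERENCE REGION

Claude

*Autonomous unpublished manuscript*

Burnetas and Katehakis found the large-horizon form of the Bayes policy for one known and one unknown bandit, allowing the loss to vanish when the two parameters are within $\epsilon$ of each other. They suggested using such a solution as an index when several bandits are unknown. We study how far this is possible for two unknown bandits, under independent priors with full support and a moment condition, when $n$ trials remain and the samples in hand have size of order $\log n$. For normal outcomes, we determine the limit of the exact Bayes policy. When $\epsilon>0$, its preferences are cyclic, so it is not an index policy. The proposed index locates the switching surface to within $\epsilon$, and no index achieves a smaller tolerance. Cycles also occur, for all small $\epsilon>0$, in every exponential family with natural parameter space $\mathbb R$. For Bernoulli outcomes with uniform priors and any $\epsilon>0$, the proposed index has polynomial Bayes risk, whereas the optimal risk over $N$ trials is $O(\log^2N)$.

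## 1. INTRODUCTION

An index policy assigns a number to each of several experiments, using only the data from that experiment and the time remaining, and samples from the experiment with the largest number. A standard way to obtain the number is calibration: one finds the known experiment that is exactly as attractive as the unknown one. Burnetas and Katehakis [5] solved the underlying one-armed problem for large horizons, with outcomes from an exponential family. They treated both the usual regret and a loss with an indifference region of half-width $\epsilon$. In their last section, they conjectured that calibration also gives the asymptotically optimal policy for several unknown experiments. The conjecture is informal. It refers to their theorem for the indifference region, but to index formulas derived for $\epsilon=0$. In this article, we examine both cases for two unknown experiments.

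Section 2 describes the model. In Section 3, we give a recursion for the advantage of one experiment over the other and define two exponents, $A_1$ and $A_2$. In Section 4, we show that, with $n$ trials remaining and samples of size of order $\log n$, the Bayes policy eventually chooses the experiment with the smaller exponent. This is proved for normal outcomes and every $\epsilon$, and for the other families when $\epsilon$ is small and the states lie in a compact set. For $\epsilon=0$, the limit is the conjectured index policy.

Our main conclusion is that this description fails when $\epsilon>0$. For example, let the outcomes be normal with unit variance, with sample sizes $k_i$ and averages $y_i$, and put $r_i=\sqrt{2\log n/k_i}$. If $r_1,r_2\ge2\epsilon$, the limiting Bayes policy prefers the first experiment when

$$y_1+r_1-(y_2+r_2)>\epsilon\,\frac{r_1-r_2}{r_1+r_2},\tag{1.1}$$

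and the second when the inequality is reversed. The right-hand side cannot be split into a term for each experiment. In Section 5, we construct three samples that are preferred to one another cyclically, and we show that the best tolerance with which an index can describe the normal Bayes policy is exactly $\epsilon$. We also show that the calibrated index has polynomial Bayes risk for Bernoulli outcomes with uniform priors.

For the usual regret, Lai and Robbins [10] and Lai [9] constructed asymptotically efficient policies from upper confidence bounds. Kaufmann [8] and Russo [13] related such bounds to Bayesian indices. Lattimore [11] estimated the finite-horizon index for normal outcomes and used it to bound the regret of the two-armed Bayes policy. Merlis and Mannor [12] obtained frequentist bounds for losses with an indifference region, under the name of lenient regret. These works concern risks or single-experiment indices, and do not locate the switching surface of the two-armed Bayes policy. It is well known that the index theorem of Gittins [7] is not exactly valid over a finite horizon; see Berry and Fristedt [3, Chap. 6] and [11]. Our results show that, on the logarithmic scale, this failure disappears when $\epsilon=0$ and persists in the cases with $\epsilon>0$ described above.

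The logarithmic scaling is due to Schwarz [14], and we use it together with Laplace's method as in [5]. The recursion of Section 3 was developed for Bernoulli outcomes by Fabius and van Zwet [6] and Berry [2]. The new step is to estimate its two terms accurately enough to determine the sign of their difference. For the origins of the finite-horizon problem, see Bradt, Johnson, and Karlin [4].

## 2. THE MODEL

There are two experiments, $E_1$ and $E_2$, with unknown parameters $\theta_1$ and $\theta_2$. Given the parameters, all outcomes are independent, and those of $E_i$ have density $f(\cdot\,|\theta_i)$ with respect to a nondegenerate measure. Fix $\beta\ge1$ and $\epsilon\ge0$. Two assumptions are in force throughout.

**Assumption 1:** *The density is $f(x|\theta)=e^{\theta x-\psi(\theta)}$, where $\psi$ is finite on all of $\mathbb R$.*

The mean $\mu=\psi'$ is then strictly increasing, and the Kullback–Leibler information number is

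$$\mathbf I(x,\theta)=\psi(\theta)-\psi(x)-(\theta-x)\mu(x).\tag{2.1}$$

**Assumption 2:** *The parameters are independent. The prior $H_i$ of $\theta_i$ has support $\mathbb R$ and satisfies $\int|\mu|^\beta\,dH_i<\infty$.*

We use the loss of [5, Sect. 5]. For $\{i,j\}=\{1,2\}$, one sample from $E_i$ costs

$$L_i=\bigl(\mu(\theta_j)-\mu(\theta_i)\bigr)^\beta\quad\text{if }\theta_j\ge\theta_i+\epsilon,\qquad L_i=0\quad\text{otherwise}.\tag{2.2}$$

A policy selects an experiment at each of $N$ trials on the basis of the past outcomes. Its Bayes risk is the expected total loss, and a Bayes policy minimizes this risk.

The posterior depends on the past only through the data $d=((k_1,y_1),(k_2,y_2))$, where $k_i$ is the number of outcomes from $E_i$ and $y_i$ is their average. We write $\mathbf P$ and $\mathbf E$ for probability and expectation given the current data, and $n$ for the number of trials remaining.

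*Remark 2.1:* Assumption 1 covers the normal, Bernoulli, and Poisson families. "Normal" will always mean unit variance, so that $\mu(\theta)=\theta$. The usual regret is the case $\beta=1$, $\epsilon=0$.

## 3. OPTIMALITY EQUATIONS: PRELIMINARY RESULTS

Let $c_i(d)=\mathbf EL_i$. For a function $g$ of the data, let $\mathbf T_ig(d)$ be its expected value after one more sample from $E_i$. The minimal risk $U_n$ satisfies

$$U_0=0,\qquad Q_n(i)=c_i+\mathbf T_iU_{n-1},\qquad U_n=\min\{Q_n(1),Q_n(2)\}.\tag{3.1}$$

Define the *advantage* of $E_1$ by $D_n=Q_n(2)-Q_n(1)$, and let $D_n^+$ and $D_n^-$ be its positive and negative parts. Thus, $E_1$ is the unique optimal choice exactly when $D_n>0$. Let $\pi^*$ be the Bayes policy that resolves ties in favor of $E_2$.

Let $d^{(j)}$ be the data after $j$ further samples, all from $E_1$, and put

$$D^{(j)}=D_{n-j}(d^{(j)}),\qquad B_l=\{D^{(1)}>0,\ldots,D^{(l)}>0\}.$$

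**Proposition 3.1:** *We have $D_n\ge c_2-nc_1$. Moreover, for $n\ge2$ and $1\le l\le n-1$,*

$$D_n=\mathbf T_1D_{n-1}^+-\mathbf T_2D_{n-1}^-,\tag{3.2}$$

$$\mathbf T_1D_{n-1}^+\le\mathbf E[L_2;B_l].\tag{3.3}$$

**Proof:** The first claim follows from $Q_n(2)\ge c_2$ and $Q_n(1)\le nc_1$. Since $U_{n-1}=Q_{n-1}(2)-D_{n-1}^+$ and $\mathbf T_1c_2=c_2$,

$$Q_n(1)=c_1+c_2+\mathbf T_1\mathbf T_2U_{n-2}-\mathbf T_1D_{n-1}^+.$$

Subtract this from the symmetric expression for $Q_n(2)$. Because $\mathbf T_1\mathbf T_2=\mathbf T_2\mathbf T_1$, we obtain (3.2).

In particular, $D_n^+\le\mathbf T_1D_{n-1}^+$. Together with $D_1^+\le c_2$, this gives $D_n^+\le c_2$ for all $n$. It also shows that $\mathbf E[D^{(j)};B_j]$ is nondecreasing in $j$. Hence,

$$\mathbf T_1D_{n-1}^+=\mathbf E[D^{(1)};B_1]\le\mathbf E[c_2(d^{(l)});B_l]=\mathbf E[L_2;B_l].\qquad\blacksquare$$

**Definitions 3.1:** *A state is a point $s=(\kappa,y)$ of $\mathcal S=(0,\infty)\times\mu(\mathbb R)$. At horizon $n$, a sample $(k,y)$ has state $(k/\log n,y)$. For a state $s$, let $\hat\theta=\mu^{-1}(y)$ and*

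$$J(\theta)=\kappa\,\mathbf I(\hat\theta,\theta),\qquad J^{\uparrow}(x)=\min_{\theta\ge x+\epsilon}J(\theta),\qquad J^{\downarrow}(x)=\min_{\theta\le x-\epsilon}J(\theta).$$

*The upper confidence bound $\xi(s)>\hat\theta$ and the calibrated index $\lambda(s)$ are defined by*

$$J(\xi)=1,\qquad J^{\uparrow}(\lambda)-J^{\downarrow}(\lambda)=1.\tag{3.4}$$

*For two states $s_1,s_2$, attach subscripts to these quantities and let*

$$F(x)=J_1(x)+J_2^{\downarrow}(x),\qquad A(s_1,s_2)=\min_{x\ge\lambda_2}F(x).\tag{3.5}$$

*Write $x^*$ for the minimizer, $A_1=A(s_1,s_2)$, and $A_2=A(s_2,s_1)$.*

The function $J$ is strictly convex and tends to infinity in both directions. Therefore, $J^\uparrow-J^\downarrow$ increases strictly from $-\infty$ to $\infty$, and $\xi$, $\lambda$, and $A$ are well defined and continuous in the states. Since $J_2^\downarrow$ is convex and nonincreasing, $x^*$ is unique and $x^*\ge\hat\theta_1$.

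*Remark 3.1:*

(a) The policies of [5, Thms. 4.2 and 5.2] abandon an unknown experiment in state $s$ when the known parameter exceeds $\lambda(s)$. Thus, $\lambda$ is the index obtained by calibration from those results.

(b) By (3.3), postponing a sample from $E_2$ can save its cost only if that sample is never taken. The exponent $A_1$ measures the posterior probability of the event that $\theta_1\ge\lambda_2$, so that $E_2$ is not worth exploring, and that $\theta_1\ge\theta_2+\epsilon$, so that a sample from $E_2$ is penalized.

**Proposition 3.2:**

(a) *If $\xi_i-\hat\theta_i\ge2\epsilon$ for $i=1,2$, then*

$$\lambda_i=\xi_i-\epsilon,\qquad x^*=\max\{\hat\theta_1,\xi_2-\epsilon\},\qquad A_1=J_1(x^*).\tag{3.6}$$

*In particular, for $\epsilon=0$, we have $A_1<A_2$ if and only if $\xi_1>\xi_2$.*

(b) *For normal outcomes, define the radius $r=\sqrt{2/\kappa}$. Then, $\lambda=y+b(r)$, where*

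$$b(r)=r-\epsilon\quad\text{if }r\ge2\epsilon,\qquad b(r)=\frac{r^2}{4\epsilon}\quad\text{if }r\le2\epsilon.\tag{3.7}$$

*With $\Delta=y_1-y_2$,*

$$A_1=\min_{q\ge b(r_2)}\left\{\frac{(q-\Delta)^2}{r_1^2}+\frac{((\epsilon-q)^+)^2}{r_2^2}\right\}.\tag{3.8}$$

*The difference $A_1-A_2$ is strictly decreasing in $\Delta$ and has a unique zero $\Gamma(r_1,r_2)$. If $r_1,r_2\ge2\epsilon$, then*

$$\Gamma(r_1,r_2)=(r_2-r_1)\Bigl(1-\frac{\epsilon}{r_1+r_2}\Bigr).\tag{3.9}$$

**Proof:** In (a), $J_i^\uparrow(\xi_i-\epsilon)=1$ and $J_i^\downarrow$ vanishes on $[\xi_i-\epsilon,\infty)$, which gives (3.6). For $\epsilon=0$, it follows that $A_1<1<A_2$ if $\xi_1>\xi_2$, and that $A_1=A_2=1$ if $\xi_1=\xi_2$.

In (b), substituting $J(\theta)=(\theta-y)^2/r^2$ gives (3.7) and (3.8). As a function of $\Delta$, (3.8) is nonnegative and convex, and it vanishes exactly when $\Delta\ge\max\{b(r_2),\epsilon\}$. This threshold is positive, and to its left the function decreases strictly from $\infty$. The symmetric statements for $A_2$ prove the claim about $A_1-A_2$. If $r_1,r_2\ge2\epsilon$, the zero solves $(r_2-\epsilon-\Delta)/r_1=(r_1-\epsilon+\Delta)/r_2$, which gives (3.9). $\blacksquare$

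## 4. ASYMPTOTICS FOR LARGE HORIZONS

We say that data $d_n$ *have limit* $(s_1,s_2)$ if the states of the two samples converge to $s_1,s_2\in\mathcal S$ as $n\to\infty$. Here, $n$ may run through any subsequence of the integers. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$. The auxiliary estimates used in this section are Lemmata A.1–A.6 of the Appendix.

We first bound the two terms of (3.2).

**Proposition 4.1:** *If $d_n$ have limit $(s_1,s_2)$ and $n/2\le n'\le n$, then*

$$\mathbf T_1D_{n'-1}^+(d_n)\le n^{-A_1+o(1)},\qquad\mathbf T_2D_{n'-1}^-(d_n)\le n^{-A_2+o(1)}.\tag{4.1}$$

**Proof:** By symmetry, it suffices to prove the first bound. Put $q=\lceil\log^2n\rceil$ and $\ell=\lfloor n/(4q+4)\rfloor$. Let $B=B_{(q+1)\ell}$, defined with initial horizon $n'$. By (3.3), we need only estimate $\mathbf E[L_2;B]$.

Fix $x<\lambda_2$, and take $\eta$ from Lemma A.2. For $a=1,\ldots,q$, let $Z_a$ be the event that, after $a\ell$ further samples from $E_1$, the estimate $\mu^{-1}(y_1)$ is within $\eta$ of $x$. On $Z_a$, Lemma A.2 bounds by $1/2$ the conditional probability that $D^{(j)}>0$ for all $a\ell\le j<(a+1)\ell$. Successive conditioning gives

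$$\mathbf P(B\cap Z_1\cap\cdots\cap Z_q)\le2^{-q}.$$

Given $\theta_1$ with $|\theta_1-x|<\eta/2$, Chernoff's inequality bounds the probability that $Z_a$ fails by $2e^{-c\ell}$, with $c>0$ fixed. The $O(\log n)$ initial observations change the average only by $o(1)$. Thus, $\mathbf P(B,\ |\theta_1-x|<\eta/2)$ is negligible.

By a finite covering, $\mathbf P(B,\ -R\le\theta_1\le\lambda_2-\delta)$ is negligible for all $R,\delta>0$. Since $L_2$ is bounded on $[-R,R]^2$, up to a negligible term we have

$$\mathbf E[L_2;B]\le\mathbf E[L_2;\theta_1\ge\lambda_2-\delta]+\mathbf E\bigl[L_2;(\theta_1,\theta_2)\notin[-R,R]^2\bigr].$$

By Lemma A.1(a), the last term is $O(n^{-A_1})$ if $R$ is large. The preceding term is at most $n^{-\alpha+o(1)}$, where $\alpha=\min_{x\ge\lambda_2-\delta}F(x)$. Let $\delta\downarrow0$. $\blacksquare$

For a lower bound, we follow the data along a path on which $E_1$ behaves as though its parameter were $x$. After $t\log n$ further outcomes with average $\mu(x)$, its state is

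$$s_1^{t,x}=\Bigl(\kappa_1+t,\ \frac{\kappa_1y_1+t\mu(x)}{\kappa_1+t}\Bigr).$$

Put $K_{t,x}(\theta)=J_1(\theta)+t\,\mathbf I(x,\theta)$. By (2.1), the function $J$ of the state $s_1^{t,x}$ is $K_{t,x}-\min K_{t,x}$. Define

$$\begin{aligned}C(t,x)&=\min K_{t,x}+A(s_2,s_1^{t,x})\\&=\min\{K_{t,x}(u)+J_2(z):\ z\ge u+\epsilon,\ z\ge\lambda(s_1^{t,x})\},\end{aligned}\tag{4.2}$$

$$M(t,x)=\min\{K_{t,x}(u)+J_2(z):\ z\ge u+\epsilon\}.\tag{4.3}$$

Both functions are continuous, $C\ge M$, and $C(0,x)=A_2$. As $t\to\infty$, $M(t,x)$ increases to $J_1(x)+J_2^\uparrow(x)$.

**Theorem 4.1:** *Suppose that $d_n$ have limit $(s_1,s_2)$ and that*

$$C(t,x^*)>A_1\qquad\text{for all }t\ge0.\tag{4.4}$$

*Then, $D_n(d_n)>0$ for all large $n$, and $D_n(d_n)=n^{-A_1+o(1)}$.*

**Proof:** The upper bound follows from (3.2) and (4.1).

Since $x^*\ge\lambda_2$, the limit of $M(t,x^*)$ is at least $1+A_1$. Choose $t_0$ with $M(t_0,x^*)>A_1=F(x^*)$. Using continuity on $[0,t_0]$, and $C(t,x)\ge M(t_0,x)$ for $t\ge t_0$, we find that every $x>x^*$ sufficiently close to $x^*$ satisfies

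$$C(t,x)>F(x)\qquad\text{for all }t\ge0.\tag{4.5}$$

Fix such an $x$. Because $x>\lambda_2$, there is a $T>0$ with

$$M(T,x)>1+F(x).\tag{4.6}$$

Let $m=\lceil T\log n\rceil$, let $S_i$ be the sum of the next $i$ outcomes of $E_1$, and define

$$G_j=\{|S_i-i\mu(x)|\le(\log n)^{2/3}\text{ for all }i\le j\},\qquad0\le j\le m.\tag{4.7}$$

Equation (3.2) gives

$$\mathbf E[D^{(j)};G_j]\ge\mathbf E[D^{(j+1)};G_{j+1}]-e_j,\qquad e_j=\mathbf E[\mathbf T_2D_{n-j-1}^-(d^{(j)});G_j].$$

Sum over $j<m$ and apply the first bound of Proposition 3.1 at $d^{(m)}$. This yields

$$D_n(d_n)\ge\mathbf E[L_2;G_m]-n\,\mathbf E[L_1;G_m]-\sum_{j<m}e_j.\tag{4.8}$$

By Lemma A.3, the first term is at least $n^{-F(x)+o(1)}$, and the second is at most $n^{1-M(T,x)+o(1)}$.

To bound the sum, choose for each $n$ a $j$ that maximizes $e_j$. Then choose a value of $d^{(j)}$ on $G_j$ at which $\mathbf T_2D_{n-j-1}^-$ is at least its conditional mean given $G_j$. Every subsequence has a further subsequence along which $j/\log n\to t\in[0,T]$. Along it, the chosen data have limit $(s_1^{t,x},s_2)$. Proposition 4.1 and the bound on $\mathbf P(G_j)$ in Lemma A.3 then give $e_j\le n^{-C(t,x)+o(1)}$. Hence,

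$$\sum_{j<m}e_j\le n^{-\min_{t\le T}C(t,x)+o(1)}.$$

By (4.5) and (4.6), the first term of (4.8) dominates the other two. Thus, $D_n(d_n)\ge n^{-F(x)+o(1)}$. Let $x\downarrow x^*$. $\blacksquare$

At $t=0$, condition (4.4) says that $A_1<A_2$. In the following cases, nothing more is required.

**Theorem 4.2:** *Let $d_n$ have limit $(s_1,s_2)$, and suppose that one of the following holds:*

(a) *The outcomes are normal, and $\epsilon\ge0$ is arbitrary.*

(b) *The states $s_1,s_2$ lie in a compact set $\mathcal K\subset\mathcal S$, and $0\le\epsilon\le\epsilon_0$, where $\epsilon_0>0$ depends only on $\mathcal K$ and $\psi$.*

*If $A_i<A_j$, then $E_i$ is the unique optimal choice for all large $n$, and $|D_n(d_n)|=n^{-A_i+o(1)}$.*

**Proof:** We may take $i=1$. Lemma A.5 verifies (4.4) in case (b), which includes every pair of states when $\epsilon=0$. Lemma A.6 verifies it for normal outcomes when $\epsilon>0$. Now apply Theorem 4.1. $\blacksquare$

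*Remark 4.1:*

(a) The limiting rule depends neither on the priors nor on $\beta$.

(b) For $\epsilon=0$, it chooses the larger $\xi_i$. This is the policy conjectured in [5, Sect. 6], for two experiments.

(c) For normal outcomes, it chooses $E_1$ if $y_1-y_2>\Gamma(r_1,r_2)$ and $E_2$ if $y_1-y_2<\Gamma(r_1,r_2)$. Together with (3.9), this proves (1.1).

## 5. LIMITATIONS OF INDEX POLICIES

An *index* is any sequence of real functions $\phi_n(k,y)$. It may depend on the family, the priors, $\beta$, and $\epsilon$. At each horizon, the preferences of an index are transitive. Those of the Bayes policy need not be.

**Theorem 5.1:** *Suppose that the outcomes are normal and $\epsilon>0$, or that the family is arbitrary and $\epsilon>0$ is smaller than a constant depending only on $\psi$. There are nonempty open sets $O_a,O_b,O_c\subset\mathcal S$ such that, for all large $n$, the Bayes policy strictly prefers*

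- *an experiment with state in $O_a$ to one with state in $O_b$,*
- *an experiment with state in $O_b$ to one with state in $O_c$, and*
- *an experiment with state in $O_c$ to one with state in $O_a$.*

*This holds for either labeling of the two experiments. Consequently, for every triple of samples with states in these sets, every index fails to reproduce at least one of the three preferences.*

**Proof:** It suffices to find states $s_a,s_b,s_c$, covered by Theorem 4.2, with $A(s,s')<A(s',s)$ for each of the three pairs. Indeed, if no neighborhoods of these states had the stated property, there would be a sequence of data, with one of the pairs as its limit, contradicting Theorem 4.2.

For normal outcomes, take the states whose radii and averages $(r,y)$ are

$$(2\epsilon,\,0),\qquad(8\epsilon,\,-11\epsilon/2),\qquad(32\epsilon,\,-29\epsilon).$$

By (3.6), $\sqrt{A(s,s')}=(y'+r'-\epsilon-y)^+/r$. The values are as follows.

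| $(s,s')$ | $\sqrt{A(s,s')}$ | $\sqrt{A(s',s)}$ |
|---|---|---|
| $(s_a,s_b)$ | $12/16$ | $13/16$ |
| $(s_b,s_c)$ | $60/64$ | $61/64$ |
| $(s_c,s_a)$ | $15/16$ | $1$ |

For a general family, let $p(\theta)=(\mu(0)-\mu(\theta))/\mathbf I(\theta,0)$ for $\theta<0$. This function is positive and continuous, and tends to infinity as $\theta\uparrow0$. We can therefore fix $\hat\theta_a,\hat\theta_b,\hat\theta_c<0$ at which its values are in the ratio $16:4:1$. Give the three states the upper confidence bounds $\xi=0,\ \epsilon/2,\ \epsilon$, respectively, by setting $\kappa=1/\mathbf I(\hat\theta,\xi)$.

These states remain in a fixed compact set as $\epsilon\downarrow0$, so Theorem 4.2(b) applies for small $\epsilon$. By (3.6) and Taylor's formula,

$$A(s,s')=1+p(\hat\theta)(\xi'-\xi-\epsilon)+O(\epsilon^2).$$

In units of $\epsilon\,p(\hat\theta_c)$, the linear terms of $A(s,s')$ and $A(s',s)$ are $-8$ and $-6$ for the first pair, $-2$ and $-3/2$ for the second, and $-2$ and $0$ for the third. All three inequalities therefore hold for small $\epsilon>0$. $\blacksquare$

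For normal outcomes, the error of the best index can be found exactly. Say that an index has *tolerance* $\tau\ge0$ if, whenever two states satisfy $y_1-y_2>\Gamma(r_1,r_2)+\tau$,

$$\phi_n(\lceil\kappa_1\log n\rceil,y_1)>\phi_n(\lceil\kappa_2\log n\rceil,y_2)\qquad\text{for all large }n.\tag{5.1}$$

In other words, the index eventually makes the Bayes choice whenever the difference of the averages is more than $\tau$ from its switching value.

**Theorem 5.2:** *Let the outcomes be normal and $\epsilon>0$. The calibrated index $\phi_n(k,y)=\lambda(k/\log n,y)$ has tolerance $\epsilon$. No index has tolerance $\tau<\epsilon$.*

**Proof:** We first show that $\lambda_1\ge\lambda_2+\epsilon$ implies $A_1<A_2$. Under this hypothesis, with $x=\max\{\lambda_2,y_1\}$,

$$A_2\ge J_2^\uparrow(\lambda_2)=1+J_2^\downarrow(\lambda_2),\qquad A_1\le J_1(x)+J_2^\downarrow(\lambda_2).$$

If $x=y_1$, then $J_1(x)=0$. Otherwise, $y_1<x\le\lambda_1-\epsilon$, so $J_1^\downarrow(\lambda_1)=0$ and $J_1(x)<J_1(\lambda_1+\epsilon)=1$. In both cases, $A_1<A_2$.

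Exchanging the experiments, we obtain $\Gamma(r_1,r_2)>b(r_2)-b(r_1)-\epsilon$. Thus, $y_1-y_2>\Gamma(r_1,r_2)+\epsilon$ implies $\lambda_1>\lambda_2$, and (5.1) follows from the continuity of $\lambda$.

Now let $\tau<\epsilon$. Take radii $r_j=2\epsilon R^j$, $j=1,\ldots,m$, where $R>1$, and read subscripts cyclically. By (3.9),

$$\tau':=-\frac1m\sum_{j=1}^m\Gamma(r_j,r_{j+1})=\frac\epsilon m\sum_{j=1}^m\frac{r_{j+1}-r_j}{r_{j+1}+r_j}\ge\frac\epsilon m\Bigl[(m-1)\frac{R-1}{R+1}-1\Bigr].$$

Choose $m$ and $R$ so large that $\tau'>\tau$. The numbers $\Gamma(r_j,r_{j+1})+\tau'$ sum to zero. Hence, there are averages $y_j$ with $y_j-y_{j+1}=\Gamma(r_j,r_{j+1})+\tau'$ for every $j$. For large $n$, an index with tolerance $\tau$ would decrease strictly around this cycle of states, which is impossible. $\blacksquare$

The preceding results concern the form of the optimal policy. Our last example shows that calibration can also be costly in terms of risk.

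Let the outcomes be Bernoulli, so that $\psi(\theta)=\log(1+e^\theta)$. Put $l_y(\theta)=\theta y-\psi(\theta)$ and

$$g_y(x)=\sup_{\theta\le x-\epsilon}l_y(\theta)-\sup_{\theta\ge x+\epsilon}l_y(\theta).$$

This function is continuous and nondecreasing in $x$. The calibrated index equals $\inf\{x:kg_y(x)>\log n\}$. With infinite values allowed, this formula also covers $y\in\{0,1\}$ and $n=1$. Let $\pi^{\mathrm c}$ sample each experiment once and then always choose one with the larger index.

**Theorem 5.3:** *Let the outcomes be Bernoulli, with independent uniform priors on the success probabilities, and let $\epsilon>0$. There are $c,\delta>0$ such that the Bayes risk of $\pi^{\mathrm c}$ is at least $cN^\delta$ for all large $N$. The minimal Bayes risk is $O(\log^2N)$.*

**Proof:** Let $\bar\mu=(\psi(1+\epsilon)-\psi(1-\epsilon))/(2\epsilon)$, the average of $\mu$ over $[1-\epsilon,1+\epsilon]$. Since $\mu'(1+h)<\mu'(1-h)$ for $h>0$, we have $\bar\mu<\mu(1)$. Choose $a<a'<a''<1$ with $\mu(a)>\bar\mu$, and consider the parameters

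$$\theta_1\in[a,a'],\qquad\theta_2\in[a'+\epsilon,a''+\epsilon].$$

This rectangle has positive prior probability, and $L_1$ is bounded away from zero on it.

If $y>\bar\mu$, then $l_y(1+\epsilon)>l_y(1-\epsilon)$, and concavity gives $g_y(1)<0$. The index then exceeds 1 for all $k$ and $n$. A random walk with positive drift stays positive with positive probability. By monotonicity in $\theta_1$, there is thus a $p_0>0$ such that, throughout the rectangle, all running averages of $E_1$ exceed $\bar\mu$ with probability at least $p_0$.

Let $k_N=\lfloor\log N/\psi(1+\epsilon)\rfloor+1$. Independently of $E_1$, the first $k_N$ outcomes of $E_2$ are all zero with probability

$$e^{-k_N\psi(\theta_2)}\ge e^{-\psi(1+\epsilon)}N^{\delta-1},\qquad\delta=1-\frac{\psi(a''+\epsilon)}{\psi(1+\epsilon)}>0.$$

Because $g_0(1)=\psi(1+\epsilon)$, the index of this sample is at most 1 at every horizon $n\le N$. When both events occur, $\pi^{\mathrm c}$ uses $E_2$ at most $k_N$ times and loses at least $(N-k_N)L_1$. This proves the lower bound.

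For the upper bound, the loss of the inferior experiment is at most $\Delta=|\mu(\theta_1)-\mu(\theta_2)|$. By Auer, Cesa-Bianchi, and Fischer [1, Thm. 1], the usual regret of the policy UCB1 is at most $8\log N/\Delta+(1+\pi^2/3)\Delta$. It is also at most $N\Delta$. The prior density of $\Delta$ is at most 2, so integrating the smaller of these bounds gives $O(\log^2N)$. $\blacksquare$

## 6. CONCLUSIONS AND FURTHER WORK

The one-armed solution of [5] enters the two-armed solution through the constraint $x\ge\lambda_2$ in (3.5). Without an indifference region, both exponents equal 1 on the switching surface, and comparing them is the same as comparing two indices. With an indifference region, their common value depends on both samples. For normal outcomes with $r_1,r_2\ge2\epsilon$, it is $(1-2\epsilon/(r_1+r_2))^2$. This dependence produces the cycles.

The advantages in these cycles are polynomially small in $n$. Theorems 5.1 and 5.2 therefore do not say that every index policy has large risk, and Theorem 5.3 concerns only the calibrated index.

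Two questions remain open. For nonnormal families and large $\epsilon$, we have only the sufficient condition (4.4). We have also not determined the limiting Bayes policy for three or more experiments, where all members of a cycle may be available at once.

## References

1. Auer, P., Cesa-Bianchi, N., & Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47: 235–256.
2. Berry, D.A. (1972). A Bernoulli two-armed bandit. *Annals of Mathematical Statistics* 43: 871–897.
3. Berry, D.A. & Fristedt, B. (1985). *Bandit problems: Sequential allocation of experiments*. London: Chapman & Hall.
4. Bradt, R.N., Johnson, S.M., & Karlin, S. (1956). On sequential designs for maximizing the sum of $n$ observations. *Annals of Mathematical Statistics* 27: 1060–1074.
5. Burnetas, A.N. & Katehakis, M.N. (2003). Asymptotic Bayes analysis for the finite-horizon one-armed-bandit problem. *Probability in the Engineering and Informational Sciences* 17: 53–82.
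6. Fabius, J. & van Zwet, W.R. (1970). Some remarks on the two-armed bandit. *Annals of Mathematical Statistics* 41: 1906–1916.
7. Gittins, J.C. (1979). Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B* 41: 148–177.
8. Kaufmann, E. (2018). On Bayesian index policies for sequential resource allocation. *Annals of Statistics* 46: 842–865.
9. Lai, T.L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15: 1091–1114.
10. Lai, T.L. & Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6: 4–22.
11. Lattimore, T. (2016). Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. *Proceedings of the 29th Conference on Learning Theory*. arXiv:1511.06014.
12. Merlis, N. & Mannor, S. (2021). Lenient regret for multi-armed bandits. *Proceedings of the 35th AAAI Conference on Artificial Intelligence*. arXiv:2008.03959.
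13. Russo, D. (2021). A note on the equivalence of upper confidence bounds and Gittins indices for patient agents. *Operations Research* 69: 273–278.
14. Schwarz, G. (1962). Asymptotic shapes of Bayes sequential testing regions. *Annals of Mathematical Statistics* 33: 224–236.

## APPENDIX

The first three lemmata are probabilistic. Put $W_i=1+|\mu(\theta_i)|^\beta$ and $W=W_1W_2$, so that $L_1+L_2\le2^\beta W$.

**Lemma A.1:**

(a) *Let the data have limit $(s_1,s_2)$. Write $\boldsymbol\theta=(\theta_1,\theta_2)$ and $\mathcal J(\boldsymbol\theta)=J_1(\theta_1)+J_2(\theta_2)$. For a continuous function $g\ge0$, a nonempty Borel set $V\subset\mathbb R^2$, and a nonempty open set $O\subset\mathbb R^2$,*

$$\mathbf E[Wn^{-g(\boldsymbol\theta)};\boldsymbol\theta\in V]\le n^{-\inf_V(\mathcal J+g)+o(1)},\qquad\mathbf P(\boldsymbol\theta\in O)\ge n^{-\inf_O\mathcal J+o(1)}.$$

*The corresponding statements hold for a single experiment.*

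(b) *For $x\in\mathbb R$ and $\eta>0$, there are $c,c'>0$ such that $|\mu^{-1}(y_1)-x|\le\eta$ implies*

$$\mathbf E[W_1;|\theta_1-x|>2\eta]\le c'e^{-ck_1}.$$

**Proof:** (a) The posterior is proportional to $n^{-\mathcal J_n}\,dH_1\,dH_2$, where $\mathcal J_n\ge0$ is convex and converges to $\mathcal J$ locally uniformly. By convexity, for each $p$ there is a compact set outside which $\mathcal J_n\ge p$ for all large $n$. The normalizing constant is at most 1. It is at least $n^{-o(1)}$, since each neighborhood of $(\hat\theta_1,\hat\theta_2)$ has positive prior mass. The upper bound now follows from the prior integrability of $W$. For the lower bound, integrate over a small neighborhood of any point of $O$.

(b) There are $c,\eta'>0$ such that, uniformly over $|\hat\theta-x|\le\eta$, we have $\mathbf I(\hat\theta,\theta)\ge2c$ for $|\theta-\hat\theta|\ge\eta$ and $\mathbf I(\hat\theta,\theta)\le c$ for $|\theta-\hat\theta|\le\eta'$. By compactness and full support, the prior mass of the latter interval is bounded away from zero. Use the first bound in the numerator of the posterior expectation and the second in its denominator. $\blacksquare$

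**Lemma A.2:** *Suppose that the state of $E_2$ converges to $s_2$. Let $x<\lambda_2$, and let $\ell\le n$ be integers with $\ell=n^{1-o(1)}$. There is an $\eta>0$ such that the following holds for all large $n$. If $k_1\ge\ell$, $|\mu^{-1}(y_1)-x|\le\eta$, and between $\ell$ and $n$ trials remain, then $\pi^*$ takes its next $\ell$ samples from $E_1$ with probability at most $1/2$.*

**Proof:** Since $x<\lambda_2$, we can fix $\gamma$ with $0<\gamma<\min\{1,\,1-J_2^\uparrow(x)+J_2^\downarrow(x)\}$. By continuity, for small $\eta>0$,

$$1-J_2^\uparrow(x+3\eta)>\alpha:=\max\bigl\{\gamma-J_2^\uparrow(x-3\eta),\ \gamma-J_2^\downarrow(x+3\eta),\ 1-\tfrac\gamma3-J_2^\uparrow(x-3\eta)\bigr\}.\tag{A.1}$$

Let $V=[x-2\eta,x+2\eta]$. By Lemma A.1, $\mathbf E[W;\theta_1\notin V]$ is negligible.

Suppose that the probability in question exceeds $1/2$ along some sequence of admissible data and horizons, and let $U$ be the minimal remaining risk. The event in question is determined by the outcomes of $E_1$. Thus, this event and $\theta_1$ are jointly independent of $\theta_2$. The loss $L_1$ is bounded away from zero when $\theta_1\in V$ and $\theta_2>x+3\eta+\epsilon$. Hence, for some $c>0$,

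$$U\ge c\,\ell\,\mathbf P(\theta_2>x+3\eta+\epsilon)\ge n^{1-J_2^\uparrow(x+3\eta)+o(1)}.\tag{A.2}$$

For comparison, take $m=\lceil n^\gamma\rceil$ new samples from each experiment and then use the one with the larger new sum. By Chernoff's inequality, given the parameters, the inferior experiment is selected with probability at most $e^{-mh}$, where

$$h=\psi(\theta_1)+\psi(\theta_2)-2\psi\bigl((\theta_1+\theta_2)/2\bigr).$$

Therefore,

$$U\le m(c_1+c_2)+n\,\mathbf E[(L_1+L_2)e^{-mh}].\tag{A.3}$$

Restricting to $\theta_1\in V$ and using Lemma A.1(a), we obtain

$$c_1\le n^{-J_2^\uparrow(x-3\eta)+o(1)},\qquad c_2\le n^{-J_2^\downarrow(x+3\eta)+o(1)}.$$

For $\theta_1\in V$, we have $h\ge c'\min\{1,(\theta_1-\theta_2)^2\}$ with $c'>0$, because $\psi''$ is positive and continuous and $h$ increases as $\theta_2$ moves away from $\theta_1$. The region $|\theta_1-\theta_2|>n^{-\gamma/3}$ thus contributes a negligible amount to the last term of (A.3).

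In the remaining region with $\theta_1\in V$, the losses vanish for large $n$ if $\epsilon>0$. If $\epsilon=0$, they are $O(n^{-\gamma/3})$, and $\theta_2\ge x-3\eta$. In either case, the last term of (A.3) is at most $n^{1-\gamma/3-J_2^\uparrow(x-3\eta)+o(1)}$. Thus, $U\le n^{\alpha+o(1)}$, contradicting (A.1) and (A.2). $\blacksquare$

**Lemma A.3:** *Let the data have limit $(s_1,s_2)$. Fix $x$ and $T>0$, and define $m$ and $G_j$ as in (4.7). If $j\le m$ and $j/\log n\to t$, then $\mathbf P(G_j)\le n^{-\min K_{t,x}+o(1)}$. Moreover,*

$$\mathbf E[L_1;G_m]\le n^{-M(T,x)+o(1)},\qquad\mathbf E[L_2;G_m]\ge n^{-F(x)+o(1)}.$$

**Proof:** Under the parameter $x$, Kolmogorov's inequality shows that the probability of $G_m$ tends to 1. The likelihood ratio of $\theta_1$ to $x$ for $j$ outcomes is

$$\exp\{(\theta_1-x)(S_j-j\mu(x))-j\,\mathbf I(x,\theta_1)\}.$$

Consequently, uniformly for $j\le m$ and for $\theta_1$ in compact sets,

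$$\mathbf P(G_j\,|\,\theta_1)=\exp\{-j\,\mathbf I(x,\theta_1)+o(\log n)\}.\tag{A.4}$$

By Lemma A.1(a), the complement of a sufficiently large compact set of parameters contributes less than any prescribed power of $1/n$. Both upper bounds then follow from (A.4) and Lemma A.1(a), with $g=t\,\mathbf I(x,\theta_1)$ or $g=T\,\mathbf I(x,\theta_1)$.

For the lower bound, choose $z<x-\epsilon$ with $J_2(z)$ arbitrarily close to $J_2^\downarrow(x)$. On a small neighborhood of $(x,z)$, the loss $L_2$ is bounded away from zero and $T\,\mathbf I(x,\theta_1)$ is arbitrarily small. Apply (A.4) and Lemma A.1(a) to that neighborhood. $\blacksquare$

The remaining lemmata are deterministic and verify (4.4). From now on, write $x=x^*$ and $K_t=K_{t,x}$. For $t\ge0$, let

$$z=\lambda(s_1^{t,x}),\qquad v=z+\epsilon,\qquad u=\text{the minimizer of }K_t\text{ on }(-\infty,z-\epsilon].$$

By (3.4), $v$ lies to the right of the global minimizer of $K_t$, which belongs to $[\hat\theta_1,x]$. Thus, for every $t\ge0$,

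$$v>\hat\theta_1,\qquad K_t(v)-K_t(u)=1.\tag{A.5}$$

**Lemma A.4:** *If $A_1<A_2$ and (4.4) fails, then there is a $t>0$ for which*

$$z<\lambda_1,\qquad J_2(z)+K_t(u)\le A_1,\qquad\mathbf I(x,v)>\mathbf I(x,u),\qquad v>x.\tag{A.6}$$

**Proof:** Suppose that $C(t',x)\le A_1$, and let $(u',z')$ attain the minimum in (4.2). Since $K_{t'}\ge J_1$, the inequality $z'\ge\lambda_1$ would imply $A_2\le A_1$. Hence, $\lambda(s_1^{t',x})\le z'<\lambda_1$. By continuity, $z=z'$ for some $t\in(0,t']$. As $K_t(u)\le K_t(u')\le K_{t'}(u')$, the first two claims hold at this $t$.

Next, $v>\hat\theta_1$ and $z<\lambda_1$ give

$$J_1(v)-J_1(u)\le J_1^\uparrow(z)-J_1^\downarrow(z)<1.$$

Comparison with (A.5) yields $\mathbf I(x,v)>\mathbf I(x,u)$. Since $u\le v$, this forces $v>x$. $\blacksquare$

**Lemma A.5:** *For every compact $\mathcal K\subset\mathcal S$, there is an $\epsilon_0>0$ such that $A_1<A_2$ implies (4.4) whenever $s_1,s_2\in\mathcal K$ and $0\le\epsilon\le\epsilon_0$.*

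**Proof:** Otherwise, there is a sequence of counterexamples with $\epsilon\to0$, zero values being allowed. We may assume that the states converge. Eventually, (3.6) applies, and (A.6) gives

$$\hat\theta_1\le x<v<\xi_1,\qquad z>x-\epsilon\ge\xi_2-2\epsilon\ge\hat\theta_2.$$

The second inequality of (A.6) then implies

$$J_2(\xi_2-2\epsilon)+J_1(u)\le J_1(x)<1.$$

The first term tends to 1. Therefore, $J_1(u)\to0$ and $J_1(x)\to1$, so $u-\hat\theta_1$, $x-\xi_1$, and $v-x$ all tend to zero. It follows that $\mathbf I(x,v)\to0$, whereas $\mathbf I(x,u)$ has a positive limit. This contradicts (A.6). $\blacksquare$

**Lemma A.6:** *For normal outcomes and any $\epsilon>0$, $A_1<A_2$ implies (4.4).*

**Proof:** Make an affine change of the parameter so that $x=0$ and $\epsilon=1/2$, and measure the averages and radii in the new units. Then,

$$K_t(\theta)=J_1(0)+\sigma\theta+\theta^2/r^2,\qquad\sigma=J_1'(0)\ge0,$$

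where $r$ decreases from $r_1$ to 0 as $t$ increases. We use $r$ in place of $t$. By (3.7),

$$v(r)=r-\frac{\sigma r^2}2\quad(r\ge1),\qquad v(r)=\frac{1+(1-\sigma)r^2}2\quad(r\le1).$$

Where $v>0$, define

$$\Phi(v)=\frac{J_2(v-\frac12)-J_2^\downarrow(0)+\sigma v}{v^2},\qquad\Psi(r)=\frac1{v(r)^2}-\frac1{r^2}.$$

Since $A_1=J_1(0)+J_2^\downarrow(0)$, equation (A.5) gives

$$J_2(z)+K_t(u)-A_1=v(r)^2\,[\Phi(v(r))-\Psi(r)].\tag{A.7}$$

*Step 1: Properties of $\Phi$.* Put $g=y_2+\frac12$. Then,

$$\Phi(v)=\frac{(1+|g|/v)^2}{r_2^2}+\frac\sigma v\quad\text{if }g\le0,\qquad\Phi(v)=\frac1{r_2^2}+\frac{\sigma-2g/r_2^2}v\quad\text{if }g>0.$$

In the second case, $\sigma-2g/r_2^2=F'(0)\ge0$, because $0$ minimizes $F$ on $[\lambda_2,\infty)$. Thus, $\Phi$ is nonincreasing in both cases. Also, $0\ge\lambda_2$ implies $J_2^\uparrow(0)-J_2^\downarrow(0)\ge1$, so

$$v^2\Phi(v)\ge1+\sigma v\qquad\text{for }v\ge1.\tag{A.8}$$

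*Step 2: Consequences of a failure of (4.4).* Suppose that (4.4) fails, and let $r_0<r_1$ correspond to the $t$ of Lemma A.4. There, $v>|u|\ge1-v$, so $\frac12<v(r_0)<v(r_1)$.

Expression (A.7) is nonpositive at $r_0$. At $r_1$, it is at least $A_2-A_1>0$. Since $v(r_0)^2\Psi(r_0)<1$, (A.8) forces $v(r_0)<1$. Step 1 now gives

$$\Psi(r_0)\ge\Phi(v(r_0))\ge\Phi(1)\ge1+\sigma,\qquad\Psi(r_0)\ge\Phi(v(r_1))>\Psi(r_1).\tag{A.9}$$

We check that $v>0$ on $[r_0,r_1]$. If $r<1$ in this interval, then $v(r_0)>\frac12$ implies $\sigma<1$, and so $\frac12<v(r)<1$. If $r\ge1$, then $v(r)/r\ge v(r_1)/r_1>0$.

Hence, $\Psi$ is continuous on $[r_0,r_1]$. By (A.9), it attains its maximum there at some $\rho<r_1$, and $\Psi(\rho)\ge1+\sigma$. We obtain a contradiction by showing that the right derivative $\Psi'(\rho)$ is positive.

*Step 3: The derivative.* If $\rho\ge1$, let $w=v(\rho)/\rho=1-\sigma\rho/2\in(0,1]$. The inequality $\Psi(\rho)\ge1+\sigma$ and differentiation give, respectively,

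$$w^{-2}\ge1+\rho^2+\sigma\rho^2\ge4-2w,\qquad\Psi'(\rho)=\frac{2(w^3-2w+1)}{v(\rho)^3}.$$

If $\rho<1$, let $w=v(\rho)\in(\frac12,1)$. Using $1-\sigma=(2w-1)/\rho^2$, we obtain in the same way

$$w^{-2}\ge2+\frac{2(1-w)}{\rho^2}\ge4-2w,\qquad\Psi'(\rho)=\frac{2(w^3-\rho^2(2w-1))}{(\rho w)^3}\ge\frac{2(w^3-2w+1)}{(\rho w)^3}.$$

In both cases, $w^2(4-2w)\le1$. The left-hand side increases on $(0,1]$ and equals $126/125$ at $w=3/5$. Therefore, $w<3/5$, and

$$w^3-2w+1=(1-w)(1-w-w^2)>0.$$

Thus, $\Psi'(\rho)>0$, which is the required contradiction. $\blacksquare$
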